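# Why Does Subsampling Help the Worst Group? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhuri, Ahuja, Arjovsky and Lopez-Paz showed that the tails of the data decide whether discarding majority examples improves the worst-group error of a maximum-margin classifier. We give a short proof of their main theorems, for classes and for groups, in all dimensions $d\ge2$ at once. On balanced data, the training margin nearly equals the distance from the hyperplane to the closest group mean, minus a constant. That distance determines the worst-group error, so one comparison shows that subsampling is nearly optimal. The same comparison, applied to the majority groups, shows that training on all the data is not. The proof needs no nets, order statistics or case analysis of the weight vector, and it gives finite-sample bounds under fewer hypotheses.

## 1 Introduction

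A classifier with small average error can still fail on a rare group. A simple remedy is to cut every group down to the size of the smallest before training, and this competes well with more elaborate methods (Idrissi et al., 2022). Why should less data give a better classifier?

Chaudhuri et al. (2023), henceforth CAAL, answered this question for linear maximum-margin classifiers. When the distribution has tails, a large sample reaches farther from its mean than a small one. The majority then shifts or tilts the separating hyperplane, and subsampling undoes the damage. The results that CAAL designate as main, their Theorems 5–9, make this precise. Their proofs first locate the weight vector, then bound the bias, and finally compare errors.

We bound the error directly. It depends on the classifier through a single number, which the margin approximates. The bounds on weight and bias come from the same inequality.

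**Contributions.**

- For imbalanced classes, we prove CAAL's Theorem 5 without its lower bound on the class separation, and with failure probability $3\delta$ instead of $8\delta$ (Section 4).
- For imbalanced groups with tails, we prove their Theorems 6 and 8 with explicit rates, and with $6\delta$ instead of $12\delta$ (Section 5.1). The error comparison there needs a large minority sample, which CAAL use in the proof but omit from the statement. We show that it cannot be dropped.
- For groups without tails, we prove their Theorems 7 and 9, removing two of the three limit conditions in the latter (Section 5.2).

We do not revisit their one-dimensional rate calculations (Theorems 2–4).

## 2 The learning setup

Fix $d\ge2$. Let $D(0)$ be a spherically symmetric distribution on $\mathbb R^d$ other than a point mass, and let $D(\nu)$ be its translate by $\nu$. All training points are independent, and $p\ge m$.

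With *imbalanced classes*, class $y\in\{\pm1\}$ has law $D(y\mu)$, where $\mu\neq0$. There are $p$ negative and $m$ positive points.

With *imbalanced groups*, group $g=(y,a)\in\{\pm1\}^2$ has label $y$ and law $D(y\mu+a\psi)$, where $\mu$ and $\psi$ are nonzero and orthogonal. Each majority group ($a=y$) has $p$ points, and each minority group ($a=-y$) has $m$.

To treat both settings together, we regard the two classes of the first as groups and set $\psi=0$. The largest misclassification probability among the groups is written $\mathbf{wce}$ in the first setting and $\mathbf{wge}$ in the second. A point on the hyperplane counts as an error. We write $\hat v=v/\|v\|$.

**Support vector machines.** A classifier is a pair $\theta=(w,b)$ with $\|w\|=1$. The support vector machine (SVM) maximizes the margin
$$M(\theta)=\min_i\, y_i(w^\top x_i+b).$$
Maximizing first over $b$ gives CAAL's equation (2). A maximizer exists whether or not the data are separable, and our results hold for every maximizer.

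**ERM and subsampling.** Empirical risk minimization (ERM) returns the SVM $\theta_{\rm erm}$ of the whole sample. Subsampling keeps $m$ randomly chosen points of each group and returns their SVM $\theta_{\rm ss}$.

**What do the limits mean?** Our displayed bounds hold at finite sample sizes, for all $\mu$ and $\psi$. In limits, these vectors may depend on $m$ and $p$, with $\|\mu\|$ and $\|\psi\|$ bounded away from zero in the group setting. As in CAAL's proofs, convergence with probability $1-k\delta$ means that a deterministic bound tending to zero holds with that probability at each sample size.

## 3 Basics of margins and extremes

Fix $\delta\in(0,1)$. Throughout, we assume CAAL's concentration condition (their Assumption 2) and take $m\ge n_0$.

**Assumption 1 (Concentration).** There are intervals $I_n=[\ell_n,u_n]=[X_n-c_n,\,X_n+C_n]$, with $c_n,C_n\to0$, such that the following holds for $n\ge n_0$. With probability at least $1-\delta$, independent draws $z_1,\dots,z_n$ from $D(0)$ satisfy
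$$\max_{i\le n}v^\top z_i\in I_n\qquad\text{for all unit vectors }v.$$

Here $X_n$ is CAAL's $X_{\max}(n,\delta,d)$. One event covers all directions, which is the form in which CAAL both use and verify the condition. We call a sample *regular* when this event occurs. Put
$$\varepsilon_n=u_n-\ell_n,\qquad \Gamma=\ell_p-u_m.$$
Thus $\varepsilon_n\to0$, and $\Gamma$ is a lower bound on how much farther a regular majority sample reaches than a regular minority sample.

For example, the Hausdorff distance between the convex hull of $n$ standard Gaussian points and the centered ball of radius $\sqrt{2\log n}$ tends to zero almost surely (Geffroy, 1961). Gaussians therefore satisfy Assumption 1 with $X_n=\sqrt{2\log n}$. We use this fact only in examples.

**The margin and the error.** By symmetry, we can write each point of group $g$ as $x=y\mu+a\psi-yz$ with noise $z\sim D(0)$. Then
$$y(w^\top x+b)=\rho_g(\theta)-w^\top z,\qquad \rho_g(\theta):=w^\top\mu+ya\,w^\top\psi+yb.$$
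The number $\rho_g$ is the signed distance from the group mean to the hyperplane. Let $h_g(w)$ be the largest value of $w^\top z$ among the training points of group $g$. Then
$$M(\theta)=\min_g\big(\rho_g(\theta)-h_g(w)\big).\tag{1}$$

The signs $y$ and $ya$ vary freely, so $\min_g\rho_g=w^\top\mu-|w^\top\psi|-|b|$. Define the *deficit*
$$\Lambda(\theta):=\|\mu\|-\min_g\rho_g(\theta)=\tfrac12\|\mu\|\,\|w-\hat\mu\|^2+|w^\top\psi|+|b|.\tag{2}$$

The tail $Q(t)=\Pr(w^\top z\ge t)$ is nonincreasing and is the same for all unit $w$. The error on group $g$ is $Q(\rho_g)$, so
$$\text{the worst-class or worst-group error of }\theta\text{ equals }Q\big(\|\mu\|-\Lambda(\theta)\big).\tag{3}$$
In particular the *invariant classifier* $(\hat\mu,0)$, whose deficit is zero, is optimal.

Our main tool says that the terms $h_g$ in (1) can be ignored when they are all about equal.

**Lemma 1 (Comparison).** *Let $G$ be a set of groups with $h_g(v)\in[\ell,u]$ for all $g\in G$ and all unit $v$. If $\theta$ maximizes $\min_{g\in G}(\rho_g-h_g)$, then for every classifier $\theta'$,*
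$$\min_{g\in G}\rho_g(\theta)\ge\min_{g\in G}\rho_g(\theta')-(u-\ell).$$
*In particular, if $G$ consists of all the groups, then $\Lambda(\theta)\le u-\ell$.*

The second lemma serves to make error comparisons strict.

**Lemma 2.** *The sequence $X_n$ has a limit $R\in(0,\infty]$. For each $\gamma>0$ there is an $m_0$ such that, if $\Gamma\ge\gamma$ for some $p\ge m\ge m_0$, then $Q$ is strictly decreasing.*

## 4 Analysis of imbalanced classes

With two classes, the longer reach of the majority enters the deficit through the bias.

**Theorem 1.** *With probability at least $1-3\delta$,*
$$\mathbf{wce}(\theta_{\rm ss})\le Q(\|\mu\|-\varepsilon_m),\qquad \mathbf{wce}(\theta_{\rm erm})\ge Q(\|\mu\|-\Gamma/2).$$
*Fix $\gamma>0$. If $\Gamma\ge\gamma$ and $m$ is large enough, then $\mathbf{wce}(\theta_{\rm ss})<\mathbf{wce}(\theta_{\rm erm})$ on this event.*

CAAL express the imbalance through order statistics. Their Assumption 3 provides numbers $\zeta(p,\delta,d,s)$ such that, with probability at least $1-\delta$, the $s$-th largest of $\hat\mu^\top z_1,\dots,\hat\mu^\top z_p$ is at least $\zeta(p,\delta,d,s)$.

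**Corollary 1 (CAAL, Theorem 5).** *Suppose $\zeta(p,\delta,d,q)>4X_m$ for some index $q$. If $m$ and $p$ are large enough, then $\mathbf{wce}(\theta_{\rm ss})<\mathbf{wce}(\theta_{\rm erm})$ with probability at least $1-3\delta$.*

The original statement prescribes $q$ and also requires $\|\mu\|>X_p$. Theorem 1 shows that a constant additive gap in reach can replace the factor of four. For Gaussians, it applies to $m=p^\tau$ for every $0<\tau<1$.

## 5 Analysis of imbalanced groups

With four groups, the imbalance enters the deficit through the term $|w^\top\psi|$. Define the *spurious direction*, and its advantage over $\hat\mu$ on the majority means, by
$$w_{\rm spu}=\frac{\mu+\psi}{\|\mu+\psi\|},\qquad \Delta=\|\mu+\psi\|-\|\mu\|>0.$$

### 5.1 Gumbel type

CAAL's hypothesis here is $X_p-X_m\ge2\|\psi\|+c_p+C_m$, which is exactly $\Gamma\ge2\|\psi\|$.

**Theorem 2 (CAAL, Theorems 6 and 8).** *Suppose $\Gamma\ge2\|\psi\|$.*

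*(a) With probability at least $1-4\delta$,*
$$\tfrac12\|\mu+\psi\|\,\|w_{\rm erm}-w_{\rm spu}\|^2+|b_{\rm erm}|\le\varepsilon_p.$$
*Hence ERM converges to the spurious classifier $(w_{\rm spu},0)$ as $p\to\infty$.*

*(b) With probability at least $1-6\delta$,*
$$\mathbf{wge}(\theta_{\rm ss})\le Q(\|\mu\|-\varepsilon_m),\qquad \mathbf{wge}(\theta_{\rm erm})\ge Q(\|\mu\|-\Delta+\varepsilon_p).$$
*For fixed $\mu,\psi$ and all large $m$, we have $\mathbf{wge}(\theta_{\rm ss})<\mathbf{wge}(\theta_{\rm erm})$ on this event. The same holds for varying $\mu,\psi$ as long as $\varepsilon_p+\varepsilon_m<\Delta$.*

This covers CAAL's separable Gaussian example. There $\|\mu\|$ and $\|\psi\|$ both grow like $\sqrt{\log p}$, so $\Delta\to\infty$.

CAAL's printed statement mentions only $p\to\infty$, while their proof of the error comparison also lets $m\to\infty$. The following example shows that $m$ must indeed be large, by an amount that depends on the means.

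**Proposition 1.** *Let $D(0)$ be the standard Gaussian on $\mathbb R^2$, let $\|\psi\|=1$, and fix $m$. If $p$ and $\|\mu\|$ are both large enough, then $\Gamma\ge2\|\psi\|$, and yet $\mathbf{wge}(\theta_{\rm erm})<\mathbf{wge}(\theta_{\rm ss})$ with probability at least $1-5\delta$.*

### 5.2 Weibull type

When large and small samples have nearly the same reach, ERM already finds the invariant direction. Let $\eta$ be the length of the smallest interval containing $I_p\cup I_m$. Then $\eta=|X_p-X_m|+o(1)$ as $m,p\to\infty$.

**Theorem 3 (CAAL, Theorems 7 and 9).** *With probability at least $1-4\delta$, we have $\Lambda(\theta_{\rm erm})\le\eta$ and*
$$\tfrac12\|w_{\rm erm}-\hat\mu\|^2\le\frac{\eta^2}{\|\psi\|^2}+\frac{\max(\varepsilon_p,\varepsilon_m)}{\|\mu\|}.$$
*Hence $w_{\rm erm}$ converges to $\hat\mu$ if $m,p\to\infty$ with $(X_p-X_m)/\|\psi\|\to0$.*

For fixed means, the bound $\Lambda\le\eta$ already gives convergence of both weight and bias, by (2). The second bound is needed only when the means vary.

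## 6 Discussion

The closest work is CAAL, and we know of no other proof of their theorems. The model and the concentration condition are theirs. So are three steps that we reprove: the expression of each group's error as a one-dimensional tail, the bound on ERM's bias under class imbalance, and the observation that the majority groups determine the margin when $\Gamma\ge2\|\psi\|$. Lemma 1 is the standard comparison for maximizers of uniformly close functions (see van der Vaart, 1998, Section 5.2). CAAL's approximate maximization lemmas apply the same principle to a single coordinate of the weight.

The simplification comes from applying that principle to the whole classifier, with the deficit as the target. For classes, CAAL control the direction using two conditional-median lemmas, a net on the sphere and a bound on order statistics. Here no separate control of the direction is needed. For groups, they split cases by the sign and size of the spurious coordinate, repeat the argument with an extra parameter when $d>2$, and then treat the bias and the errors separately. Here one inequality, (5) below, yields the weight, bias and error of ERM together.

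The convex-hull view of the SVM is developed by Bennett and Bredensteiner (2000). Nagarajan et al. (2021) identified the geometric skew by which a majority tilts the separator. Other analyses of subsampling concern dimension proportional to sample size (Kini et al., 2021; Loffredo et al., 2024), nonparametric minimax rates (Chatterji et al., 2022), or squared loss on Gaussian groups (Welfert et al., 2024). Like CAAL, we rely on all groups sharing one spherical noise law. Without it, distance to the hyperplane no longer determines the error.

## References

Bennett, K. P. and Bredensteiner, E. J. (2000). Duality and geometry in SVM classifiers. *ICML*, 57–64.

Chatterji, N. S., Haque, S., and Hashimoto, T. (2022). Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.

Chaudhuri, K., Ahuja, K., Arjovsky, M., and Lopez-Paz, D. (2023). Why does throwing away data improve worst-group error? *ICML*, PMLR 202, 4144–4188. Numbering follows arXiv:2205.11672.

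Geffroy, J. (1961). Localisation asymptotique du polyèdre d'appui d'un échantillon laplacien à $k$ dimensions. *Publ. Inst. Statist. Univ. Paris*, 10.

Idrissi, B. Y., Arjovsky, M., Pezeshki, M., and Lopez-Paz, D. (2022). Simple data balancing achieves competitive worst-group-accuracy. *CLeaR*.

Kini, G. R., Paraskevas, O., Oymak, S., and Thrampoulidis, C. (2021). Label-imbalanced and group-sensitive classification under overparameterization. arXiv:2103.01550.

Loffredo, E., Pastore, M., Cocco, S., and Monasson, R. (2024). Restoring balance: principled under/oversampling of data for optimal classification. arXiv:2405.09535.

Nagarajan, V., Andreassen, A., and Neyshabur, B. (2021). Understanding the failure modes of out-of-distribution generalization. *ICLR*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Welfert, M., Stromberg, N., and Sankar, L. (2024). Theoretical guarantees of data augmented last layer retraining methods. arXiv:2405.05934.

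---

# Appendices

Appendix A proves the two lemmas, Appendix B treats classes, and Appendix C treats groups. Appendix D proves Proposition 1, on which nothing else depends.

## A Proofs of the lemmas

**Proof of Lemma 1.** Write $M_G=\min_{g\in G}(\rho_g-h_g)$. Then
$$\min_{g\in G}\rho_g(\theta)-\ell\ \ge\ M_G(\theta)\ \ge\ M_G(\theta')\ \ge\ \min_{g\in G}\rho_g(\theta')-u.$$
For the last claim, take $\theta'=(\hat\mu,0)$. ∎

**Proof of Lemma 2.** Let $R\in(0,\infty]$ be the essential supremum of $\hat\mu^\top z$. The maximum of $n$ independent copies tends to $R$ in probability, and it lies in $I_n$ with probability at least $1-\delta$. Since $c_n,C_n\to0$, it follows that $X_n\to R$.

If $R<\infty$, then $\Gamma\to0$ as $m,p\to\infty$, so $\Gamma\ge\gamma$ is impossible for large $m$.

If $R=\infty$, then $\|z\|$ is unbounded. By spherical symmetry, $\hat\mu^\top z$ has the law of $\|z\|V$, where $V$ is a coordinate of an independent uniform unit vector. As $d\ge2$, the variable $V$ has positive density on $(-1,1)$. So $\hat\mu^\top z$ gives positive mass to every open interval, and $Q$ is strictly decreasing. ∎

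## B Proofs for imbalanced classes

**Proof of Theorem 1.** The subsample is chosen independently of the data, so it consists of $m$ independent draws. With probability at least $1-3\delta$, the noise samples of the minority, the majority and the majority's subsample are all regular. Work on this event.

For subsampling, Lemma 1 with the interval $I_m$ gives $\Lambda(\theta_{\rm ss})\le\varepsilon_m$.

For ERM, (1) reads $M=w^\top\mu+\min\{b-h_+(w),\,-b-h_-(w)\}$. The optimal $b$ makes the two entries equal, so
$$-2b_{\rm erm}=h_-(w_{\rm erm})-h_+(w_{\rm erm})\ge\ell_p-u_m=\Gamma.$$
By (2), $\Lambda(\theta_{\rm erm})\ge\Gamma/2$. Now (3) gives both error bounds.

If $\Gamma\ge\gamma$ and $m$ is large, then $\varepsilon_m<\Gamma/2$, and $Q$ is strictly decreasing by Lemma 2. The strict inequality follows. ∎

**Proof of Corollary 1.** We may assume $\delta<1/3$. For each fixed $s$, the event defining $\zeta(p,\delta,d,s)$ then intersects the event of regularity, so $\zeta(p,\delta,d,s)\le u_p$. This inequality is deterministic, and so it holds for $s=q$ however $q$ is chosen. Hence $u_p>4X_m$, and
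$$\Gamma=u_p-\varepsilon_p-X_m-C_m>3X_m-\varepsilon_p-C_m.$$
The right side tends to $3R>0$ by Lemma 2. Apply Theorem 1 with $\gamma=\min(1,R)$. ∎

## C Proofs for imbalanced groups

**Proof of Theorem 2.** With probability at least $1-4\delta$, all four noise samples are regular. Work on this event. Let $g$ and $g'$ be the majority and minority groups of one label. For every classifier,
$$(\rho_{g'}-h_{g'})-(\rho_g-h_g)=h_g-h_{g'}-2w^\top\psi\ \ge\ \Gamma-2\|\psi\|\ \ge\ 0.\tag{4}$$
So the minimum in (1) can be restricted to the set $G$ of majority groups, for which $\min_{g\in G}\rho_g=w^\top(\mu+\psi)-|b|$. Lemma 1, with the interval $I_p$ and $\theta'=(w_{\rm spu},0)$, gives
$$w_{\rm erm}^\top(\mu+\psi)-|b_{\rm erm}|\ \ge\ \|\mu+\psi\|-\varepsilon_p.\tag{5}$$
This is part (a), because $1-w^\top w_{\rm spu}=\frac12\|w-w_{\rm spu}\|^2$ for unit $w$.

Since $w_{\rm erm}^\top\mu\le\|\mu\|$, (2) and (5) also give
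$$\Lambda(\theta_{\rm erm})\ge w_{\rm erm}^\top\psi\ge\Delta-\varepsilon_p.$$
Outside a further event of probability at most $2\delta$, both majority subsamples are regular, and then Lemma 1 gives $\Lambda(\theta_{\rm ss})\le\varepsilon_m$. By (3), these are the two bounds in part (b).

For large $m$, Lemma 2 and $\Gamma\ge2\|\psi\|$ show that $Q$ is strictly decreasing. The comparison is therefore strict when $\varepsilon_p+\varepsilon_m<\Delta$. For fixed $\mu,\psi$, this holds for all large $m$. ∎

**Proof of Theorem 3.** With probability at least $1-4\delta$, all four noise samples are regular. Lemma 1, applied to all four groups, then gives $\Lambda(\theta_{\rm erm})\le\eta$.

Write $\theta_{\rm erm}=(w,b)$, $t=w^\top\hat\psi$ and $\varepsilon=\max(\varepsilon_p,\varepsilon_m)$. By (2), $|t|\le\eta/\|\psi\|$. Replace $w$ by the unit vector $w'=\sqrt{1-t^2}\,\hat\mu+t\hat\psi$, keeping $b$. This adds $(w'-w)^\top\mu$ to every $\rho_g$ and at most $\varepsilon$ to every $h_g$. The margin cannot increase, so $(w'-w)^\top\mu\le\varepsilon$. Therefore
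$$\tfrac12\|w-\hat\mu\|^2=1-w^\top\hat\mu\ \le\ 1-\sqrt{1-t^2}+\frac{\varepsilon}{\|\mu\|}\ \le\ \frac{\eta^2}{\|\psi\|^2}+\frac{\varepsilon}{\|\mu\|}.\qquad∎$$

## D Why the minority sample must be large

**Proof of Proposition 1.** Since $X_p\to\infty$, we have $\Gamma\ge2$ for large $p$.

The law of $\theta_{\rm ss}$ does not depend on $p$. Fix the $4m$ noise vectors of the balanced sample, let $N$ bound their norms, and let $\|\mu\|\to\infty$ with $\hat\mu$ fixed. Lemma 1 gives $\Lambda(\theta_{\rm ss})\le2N$, so $w_{\rm ss}\to\hat\mu$ by (2). Optimizing the bias in (1) gives
$$2b_{\rm ss}=H_+-H_-,\qquad H_y=\max_a\big(h_{(y,a)}(w_{\rm ss})-ya\,w_{\rm ss}^\top\psi\big).$$
Thus $2b_{\rm ss}$ converges to the difference of two independent maxima of $2m$ standard normal variables, which is almost surely nonzero. So there is a $t>0$ such that, for all large $\|\mu\|$, we have $\Lambda(\theta_{\rm ss})\ge|b_{\rm ss}|>t$ with probability at least $1-\delta$.

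For ERM, put $S=\|\mu+\psi\|$. With probability at least $1-4\delta$, (5) and Theorem 2(a) give
$$\Lambda(\theta_{\rm erm})\le\varepsilon_p+2|w_{\rm erm}^\top\psi|\le\varepsilon_p+\frac2S+2\sqrt{\frac{2\varepsilon_p}{S}}.$$
This is less than $t$ once $p$ and $\|\mu\|$ are large. The Gaussian tail $Q$ is strictly decreasing, so (3) completes the proof. ∎
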